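\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\size}{\mathit{size}}
\newcommand{\C}{\mathcal{C}}

\title{Decomposable Characterisations in Hedonic Games:\\
Cube Root for Nash Stability, Brute Force for the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A set of $n$ players has $n^{n-o(n)}$ partitions. We show that the Nash stable, the individually stable, and the envy-free partitions of a hedonic game can be found, counted, and optimised for social welfare in time and space $n^{n/3+o(n)}$. The preferences are arbitrary, provided that they can be tabulated in time $2^{O(n)}$. The algorithm builds a propositional characterisation of the solutions in decomposable negation normal form (DNNF). For characterisations in this form we prove, without complexity assumptions, that the exponent $1/3$ is optimal, even in additively separable games. For the core, the strict core, and Pareto optimality in general games, the optimal DNNF exponent is~$1$. With dichotomous preferences, size $2^{O(n)}$ suffices for all these concepts. Finally, under the Exponential Time Hypothesis, no algorithm decides in time $n^{o(n)}$ whether a general hedonic game has a Nash stable partition.
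\end{abstract}

\section{Introduction}

In a hedonic game, a set of players is to be divided into coalitions, and each player judges the outcome by the company she ends up in \citep{DG80,BJ02}. \citet{AHLW16} proposed to treat such games with propositional logic. An atom $ij$ says that players $i$ and $j$ are together, and a solution concept is \emph{characterised} by a formula whose models are the partitions it selects. They gave characterisations for games with dichotomous preferences, which they called Boolean hedonic games, with a view to computing one or all solutions by a satisfiability solver. They also asked when this method can be improved upon, and how characterisations extend to richer preferences.

A characterising formula still has to be solved. Deciding whether a Nash stable partition exists is NP-complete for Boolean games \citep{Pet16} and for additively separable games \citep{SD10}, but this does not tell us how much of the search can be avoided. There are $2^n$ coalitions and $n^{n-o(n)}$ partitions. Social welfare can be maximised by dynamic programming over the coalitions \citep{Yeh86}. Stability, however, constrains different coalitions jointly. To our knowledge, no algorithm with running time $n^{(1-\delta)n}$, for a constant $\delta>0$, has been given for Nash stability in general or additively separable games.

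In this paper we study characterisations from which the solutions can be read off without further search. We use circuits in decomposable negation normal form (DNNF), a standard format for this purpose that subsumes lists of solutions and ordered binary decision diagrams \citep{Dar01,DM02}. For every solution concept treated by \citeauthor{AHLW16}, and also for individual stability, we determine the number $c$ such that the worst-case size of a DNNF characterisation is $n^{cn\pm o(n)}$.

\begin{center}
\small
\begin{tabular}{lcc}
\toprule
Solution concept & Boolean games & All games\\
\midrule
Individual rationality, perfection, maximum welfare & $2^{O(n)}$ & $2^{O(n)}$\\
Nash stability, individual stability, envy-freeness & $2^{O(n)}$ & $n^{n/3\pm o(n)}$\\
Core, strict core, Pareto optimality & $2^{O(n)}$ & $n^{n\pm o(n)}$\\
\bottomrule
\end{tabular}
\end{center}

The middle row is our main result. Its upper bound is an algorithm, which applies whenever the preferences can be tabulated in time $2^{O(n)}$. We divide the players into groups and consider the information that must pass between them to certify stability. If there is little of it, dynamic programming is cheap. If there is much, few partial solutions are consistent, and these can be listed. The two effects balance at the exponent $1/3$. For the lower bound we build additively separable games whose stable partitions contain an error-correcting code.

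The lower bounds in the table are unconditional, but they concern DNNF circuits and not arbitrary algorithms. For arbitrary algorithms we show, assuming the Exponential Time Hypothesis, that the exponent for Nash stability in general games cannot be brought down to zero.

\section{Preliminaries}

We begin with the game-theoretic definitions. We write $[m]$ for $\set{1,\dots,m}$ and $\log$ for the binary logarithm. Vectors are compared coordinatewise.

\paragraph{Coalitions and partitions}
The set of players is $N=[n]$. A \emph{coalition} is a non-empty subset of $N$, and a \emph{partition} $\pi$ is a set of disjoint coalitions covering $N$. The coalition of $\pi$ containing $i$ is $\pi(i)$.

\paragraph{Hedonic games}
In a \emph{hedonic game}, each player $i$ has an integer utility $u_i(S)$ for every coalition $S\ni i$. The game has \emph{$k$ levels} if each $u_i$ takes at most $k$ values, and it is \emph{Boolean} if all utilities are $0$ or $1$. It is \emph{additively separable} if each player assigns a value to every other player, and $u_i(S)$ is the sum of $i$'s values for the other members of~$S$.

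In algorithmic statements we assume that utilities have polynomially many bits in $n$ and that the table of all utilities can be computed in time $2^{O(n)}$. This covers explicitly listed preferences, as well as goal formulas and additive values of polynomial length.

\paragraph{Solution concepts}
A partition $\pi$ is \emph{individually rational} if $u_i(\pi(i))\ge u_i(\set i)$ for all $i$, and \emph{perfect} if every player attains her highest utility. It has \emph{maximum welfare} if it maximises $\sum_i u_i(\pi(i))$. It is \emph{Pareto optimal} if no partition is better for some player and worse for none.

A partition is \emph{Nash stable} if no player gains by moving to another of its coalitions or by being alone. It is \emph{individually stable} if every such profitable move harms some member of the coalition that is joined. It is \emph{envy-free} if $u_i(\pi(i))\ge u_i((\pi(j)\setminus\set j)\cup\set i)$ whenever $\pi(i)\ne\pi(j)$.

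A coalition $T$ \emph{blocks} $\pi$ if $u_i(T)>u_i(\pi(i))$ for all $i\in T$. It \emph{weakly blocks} $\pi$ if these inequalities hold weakly and at least one is strict. The \emph{core} consists of the partitions that are not blocked, and the \emph{strict core} of those that are not weakly blocked. A partition in the strict core is in the core and is Pareto optimal.

\begin{example}
Consider an additively separable game with four players. Player~$1$ values $2,3,4$ at $-4,2,1$, player~$2$ values $1,3,4$ at $-4,1,2$, and players $3$ and $4$ value everybody at~$0$. The Nash stable partitions are $[134|2]$, $[13|24]$, $[14|23]$, and $[1|234]$. Of these, only $[13|24]$ is envy-free.
\end{example}

\section{Decomposable Characterisations}

We now describe the language in which solutions are to be characterised, and state our classification.

\paragraph{Syntax}
Following \citet{AHLW16}, let $V$ contain an atom $ij$ for every unordered pair of distinct players. We consider circuits whose leaves are literals or the constants $\top$ and $\bot$, and whose other gates are binary conjunctions and disjunctions. Such a circuit is a \emph{DNNF} if, at every conjunction, no atom occurs below both inputs. It is \emph{deterministic} if, at every disjunction, the two inputs have no common model. Its \emph{size} is its number of gates, leaves included.

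Satisfiability of a DNNF is decidable in linear time, and the models of a deterministic DNNF can be counted in polynomial time \citep{DM02}.

\paragraph{Semantics}
We identify a partition $\pi$ with the valuation that makes $ij$ true exactly if $\pi(i)=\pi(j)$. A DNNF \emph{characterises} a set of partitions if these are precisely the restrictions of its models to $V$. Thus the circuit must itself enforce transitivity. It may use auxiliary atoms, although our constructions do not.

For a solution concept $\theta$, let $\size_\theta(n)$ be the least number such that, in every game with $n$ players, the partitions selected by $\theta$ are characterised by a DNNF of at most that size.

\begin{theorem}\label{thm:main}
The following hold without any complexity assumption.
\begin{enumerate}
\item[(i)] For individual rationality, perfection, and maximum welfare, $\size_\theta(n)=O(n^23^n)$.
\item[(ii)] For Nash stability, individual stability, and envy-freeness, $\size_\theta(n)=n^{n/3\pm o(n)}$.
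\item[(iii)] For the core, the strict core, and Pareto optimality, $\size_\theta(n)=n^{n\pm o(n)}$.
\end{enumerate}
\end{theorem}

Part (i) follows from Proposition~\ref{prop:dp}, and part (ii) from Theorems~\ref{thm:upper} and~\ref{thm:nashlower}. In part (iii), the upper bound is obtained by listing the solutions, and the lower bound is Theorem~\ref{thm:corelower}.

\paragraph{Conditioning and forgetting}
Substituting constants for atoms in a DNNF yields a DNNF of the same size. So does \emph{forgetting} an atom, that is, quantifying it existentially. It suffices to replace both of its literals by $\top$, because an existential quantifier distributes over disjunctions and over conjunctions whose inputs share no atom \citep{Dar01}.

\section{Boolean Hedonic Games}

We first deal with the cases in which a solution can be checked one coalition at a time. The construction is the dynamic programme of \citet{Yeh86}, written as a circuit.

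\begin{proposition}\label{prop:dp}
For every family $\mathcal A$ of coalitions, the partitions $\pi\subseteq\mathcal A$ are characterised by a deterministic DNNF of size $O(n^23^n)$. The same holds for the partitions of maximum welfare in any game.
\end{proposition}

\begin{proof}
For $S\subseteq X\subseteq N$, let $\tau_{S,X}$ be the conjunction of literals saying that the players in $S$ are together and are apart from those in $X\setminus S$. Put $D_\emptyset=\top$ and, for non-empty $X$,
\[
D_X=\bigvee_{S\in\mathcal A,\ \min X\in S\subseteq X}\bigl(\tau_{S,X}\wedge D_{X\setminus S}\bigr).
\]
By induction, $D_X$ mentions only pairs within $X$ and is a deterministic DNNF for the partitions of $X$ into members of $\mathcal A$. There are at most $3^n$ pairs $(S,X)$.

For maximum welfare, let $W(X)$ be the largest welfare of a partition of $X$, and let the disjunction range over the $S$ with $\min X\in S\subseteq X$ and $\sum_{i\in S}u_i(S)+W(X\setminus S)=W(X)$.
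\end{proof}

Individual rationality and perfection correspond to particular families $\mathcal A$. The other concepts do so once every player's utility has been fixed.

\begin{proposition}\label{prop:levels}
In a game with $k$ levels, each concept of Theorem~\ref{thm:main} is characterised by a deterministic DNNF of size $O(n^2(3k)^n)$. In Boolean games, size $O(n^26^n)$ suffices.
\end{proposition}

\begin{proof}
Only the concepts in (ii) and (iii) remain. Fix one of the at most $k^n$ utility vectors $v$, and admit the coalitions $S$ with $u_i(S)=v_i$ for all $i\in S$. For a concept in (iii), either all partitions into these coalitions are solutions or none is. For a concept in (ii), discard every $S$ that gives some $i\notin S$ more than $v_i$ through a move or exchange that the concept considers. For Nash and individual stability, also discard the coalitions in which some member would rather be alone. Apply Proposition~\ref{prop:dp} and take the disjunction over the relevant vectors $v$. Different vectors give disjoint sets of partitions.
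\end{proof}

Once $k\ge n$, this is no better than listing all partitions.

\section{Thresholds and Deviation}

In this section we isolate the structure that individual deviations have under arbitrary preferences, and develop two tools for exploiting it.

\paragraph{Threshold systems}
A \emph{threshold system} of dimension $d$ consists of a family $\mathcal A$ of coalitions and, for each coalition $S$, two vectors $\alpha(S),\beta(S)\in(\mathbb Z\cup\set{\pm\infty})^d$. Its \emph{solutions} are the partitions $\pi\subseteq\mathcal A$ such that
\begin{equation}\label{eq:threshold}
\alpha(S)\ge\beta(T)\qquad\text{for all distinct } S,T\in\pi.
\end{equation}

Nash stability is a threshold system of dimension $n$. Let $\mathcal A$ consist of the coalitions in which nobody would rather be alone, and put
\[
\alpha_i(S)=\begin{cases}u_i(S)&\text{if } i\in S,\\ +\infty&\text{otherwise,}\end{cases}
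\qquad
\beta_i(T)=\begin{cases}u_i(T\cup\set i)&\text{if } i\notin T,\\ -\infty&\text{otherwise.}\end{cases}
\]
For individual stability, change $\beta_i(T)$ to $-\infty$ whenever the arrival of $i$ harms a member of $T$. For envy-freeness, admit all coalitions and use $\beta_i(T)=\max_{j\in T}u_i((T\setminus\set j)\cup\set i)$ for $i\notin T$. Conjunctions of concepts are obtained by intersecting the families and concatenating the vectors.

\setcounter{example}{0}
\begin{example}[continued]
In $[14|23]$ we have $\alpha_1(\set{1,4})=1$. For Nash stability, $\beta_1(\set{2,3})=-2$, and player~$1$ stays where she is. For envy-freeness, $\beta_1(\set{2,3})=2$, which reflects that she envies player~$2$.
\end{example}

\paragraph{From inequalities to equalities}
The first tool replaces a comparison of two vectors by the requirement that they belong to a common box. It is the multidimensional divide-and-conquer of \citet{Ben80}.

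\begin{lemma}\label{lem:boxes}
Let $P$ and $Q$ be disjoint sets with $|P|+|Q|\le2^\ell$, each element carrying a vector of dimension $d$. The set of pairs $(p,q)\in P\times Q$ whose vectors satisfy $p\ge q$ can be partitioned into boxes $P'\times Q'$ so that every element occurs in at most $\binom{\ell+d}{d}$ boxes. The boxes can be computed in time $2^\ell\binom{\ell+d}{d}$, up to a factor polynomial in $\ell$, $d$, and the length of the entries.
\end{lemma}

\begin{proof}
If $P$ or $Q$ is empty, as happens when $\ell=0$, no box is needed. If $d=0$, one box suffices. Otherwise sort $P\cup Q$ increasingly by the last coordinate, placing elements of $Q$ first in case of ties. Cut the list into a lower and an upper half, each of size at most $2^{\ell-1}$.

Pairs within a half are treated recursively with parameters $(\ell-1,d)$. If $p$ is in the lower half and $q$ in the upper half, the last inequality fails. If $p$ is in the upper half and $q$ in the lower half, it holds, and we treat these pairs recursively with parameters $(\ell,d-1)$.

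Each element enters one call of the first kind and at most one of the second. By Pascal's rule, the calls it enters form a tree of depth at most $\ell+d$ with at most $\binom{\ell+d}{d}$ leaves. Both claims follow.
\end{proof}

\paragraph{Matching tables}
Let $R_1,\dots,R_m$ be tables in which every row $r\in R_a$ has a \emph{key} $r[b]$ for each $b\in[m]\setminus\set a$. Distinct rows may have the same keys. A \emph{match} is a choice of rows $r_a\in R_a$, one for each $a\in[m]$, with $r_a[b]=r_b[a]$ for all $a\ne b$.

The second tool represents all matches as paths. As in the work of \citet{Mar13} on constraint satisfaction, we split the tables by degrees and decompose each resulting instance in its own way.

\begin{lemma}\label{lem:match}
Let $m\ge2$ be even and let $w\ge1$ be an integer. Suppose that every table has at most $2^w$ rows and that all keys lie in $[2^w]$. In time
\[
2^{\,mw/3\,+\,O(w\sqrt{m\log m}\,+\,m2^m\log(w+1))}
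\]
one can construct an acyclic directed graph, with a source, a sink, and edges labelled by rows, that has the following property. Every path from source to sink carries exactly one row of each table, and reading off these rows is a bijection from such paths to matches.
\end{lemma}

\begin{proof}
\emph{Splitting by degrees.} For $r\in R_a$ and $B\subseteq[m]\setminus\set a$, count the rows of $R_a$ that have the same keys as $r$ on $B$, and let $d_r(B)\in\set{0,\dots,w}$ be the logarithm of this number, rounded down. Split $R_a$ according to the function $d_r$. There are at most $(w+1)^{m2^m}$ ways to choose a non-empty part $Q_a$ of every $R_a$, and every match belongs to exactly one choice. We build a graph for each choice, and in the end identify all sources and all sinks. So fix $Q_1,\dots,Q_m$, and consider only matches within these parts.

Let $p_a(B)\in[0,w]$ be the logarithm of the number of different key vectors on $B$ that occur in $Q_a$. Let $d$ be the common function $d_r$ of the rows of $Q_a$. Each of these vectors occurs in at least $2^{d(B)}$, and in fewer than $2^{d(B)+1}$, rows of $R_a$. Hence $p_a(B)+d(B)\le w$, and
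\begin{equation}\label{eq:degree}
\text{at most $2^{w+1-p_a(B)}$ rows of $Q_a$ have any given keys on $B$.}
\end{equation}

\emph{Listing interfaces.} For $A\subseteq[m]$ write $\bar A=[m]\setminus A$. The \emph{interface} of a match at $A$ is the vector of its keys on the pairs $\set{a,b}$ with $a\in A$ and $b\in\bar A$. A \emph{list for $A$} is any set of such vectors that includes the interfaces of all matches. A list for $A$ is also a list for $\bar A$. Define
\[
c(A)=\sum_{a\in A}p_a(\bar A),\qquad
e(A)=\min\sum_{j=1}^{|A|}\bigl(w+1-p_{a_j}(\set{a_1,\dots,a_{j-1}})\bigr),
\]
where the minimum is over the orderings $a_1,a_2,\dots$ of $A$.

We can produce lists in three ways. First, choosing independently for each $a\in A$ a key vector on $\bar A$ that occurs in $Q_a$ gives a list of size $2^{c(A)}$. Second, we can enumerate all mutually consistent choices of rows for the tables in $A$, one table at a time. By \eqref{eq:degree}, the best ordering gives at most $2^{e(A)}$ choices at every stage, since all terms of the sum are positive. Third, a list for $A'$ gives a list for $A$ if we combine each entry with every choice of rows for the tables in the symmetric difference $A\triangle A'$. Indeed, a pair separated by $A$ either meets $A\triangle A'$ or is separated by $A'$. We can therefore compute a list for $A$ of size at most $2^{\psi(A)}$, where
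\[
\psi(A)=\min_{A'\subseteq[m]}\bigl(\min\set{c(A'),e(A')}+w\,|A\triangle A'|\bigr).
\]
With the tables sorted by the relevant keys, this takes time $2^{\psi(A)+w}$ up to a polynomial in $m$ and $w$. Observe that $|\psi(A)-\psi(B)|\le w|A\triangle B|$.

\emph{Choosing an order.} Let $P(j)$ be the average of $p_a(B)$ over all $a$ and all $j$-element sets $B\subseteq[m]\setminus\set a$. The inequality of \citet{LW49} states that, for a finite set of vectors with $j+1$ coordinates, the $j$th power of its size is at most the product of the sizes of its projections onto $j$ coordinates. Thus $j\,p_a(B)\le\sum_{b\in B}p_a(B\setminus\set b)$ whenever $|B|=j+1$. Averaging shows that $P(j)/j$ is non-increasing for $1\le j\le m-1$. With $\mu=m/2$ and $\kappa=P(\mu)/\mu$, we obtain
\[
P(j)\ge\kappa j\quad(j\le\mu),\qquad P(j)\le\kappa j\quad(j\ge\mu).
\]
Order $[m]$ uniformly at random, and let $A_k$ consist of the first $k$ elements, where $1\le k\le\mu$. Then
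\begin{align*}
\E\,c(A_k)&=k\,P(m-k)\le\kappa k(m-k)\le\kappa\mu^2,\\
\E\,e(A_k)&\le\sum_{j=0}^{\mu-1}\bigl(w+1-P(j)\bigr)\le\mu(w+1)-\frac{\kappa\mu(\mu-1)}2.
\end{align*}
Since $\psi\le\frac13c+\frac23e$ and $\kappa\mu\le w$, it follows that
\[
\E\,\psi(A_k)\le\frac{m(w+1)}3+\frac{\kappa\mu}3\le\frac{(m+1)(w+1)}3.
\]
Transposing two elements of the order changes $\psi(A_k)$ by at most $2w$. Exposing the first $k$ elements one by one therefore gives a martingale with differences at most $2w$ in absolute value. By Azuma's inequality, $\psi(A_k)$ exceeds its mean by $\lambda$ with probability at most $\exp(-\lambda^2/(8kw^2))$. In particular, it exceeds
\[
\Psi=\frac{(m+1)(w+1)}3+3w\sqrt{m\ln m}
\]
with probability at most $m^{-9/4}$. The same holds for the last $k$ elements of the order. By a union bound over these $m$ events, some order has $\min\set{\psi(A),\psi(\bar A)}\le\Psi$ for each of its non-empty proper initial segments $A$. We find the best order by trying all of them, which takes time $2^{O(m\log m)}$ up to a polynomial in $w$. Renumber the tables so that this order is $1,\dots,m$.

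\emph{Building the graph.} For $0<k<m$, layer $k$ is a list for $[k]$ with at most $2^\Psi$ entries and no repetitions. Layers $0$ and $m$ each hold just the empty vector; these are the source and the sink. Take a vector $x$ in layer $k-1$ and a row $r\in Q_k$ that agrees with $x$ on the pairs $\set{a,k}$ with $a<k$. Delete these entries from $x$, and add the keys of $r$ on the pairs $\set{k,b}$ with $b>k$. If the resulting vector lies in layer $k$, draw an edge to it from $x$, labelled~$r$.

The rows along a path from source to sink form a match, and they determine the path. Conversely, every match gives a path, since all its interfaces are listed. The edges are found by examining at most $m2^{\Psi+w}$ pairs $(x,r)$. Summing over the choices of parts gives the stated running time.
\end{proof}

\section{Characterising Solutions}

We now combine the two tools, and then show that the resulting characterisations have the optimal exponent.

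\paragraph{Nash stability, individual stability, and envy-freeness}
The upper bound holds for every threshold system of linear dimension.

\begin{theorem}\label{thm:upper}
Consider threshold systems of dimension $d=O(n)$ whose entries have polynomially many bits and which can be tabulated in time $2^{O(n)}$. A deterministic DNNF characterising the solutions can be constructed, without randomness, in time $n^{n/3+o(n)}$. In particular, this applies to Nash stability, individual stability, envy-freeness, and their conjunctions.
\end{theorem}

\begin{proof}
Put $m=2\lceil(\log n)^{1/3}\rceil$ and $q=\lceil n/m\rceil$. List the coalitions of a partition in order of their least members. Let $X_1$ be the union of the shortest initial segment that covers at least $q$ players. Define $X_2,\dots,X_m$ in the same way from the remaining coalitions, taking all of them if fewer than $q$ players remain. As $mq\ge n$, these sets cover $N$. We call $(X_1,\dots,X_m)$ the \emph{grouping} of the partition.

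Fix a sequence $(X_1,\dots,X_m)$ of disjoint sets covering $N$ in which any set with fewer than $q$ players is followed by empty sets only. There are at most $m^n=n^{o(n)}$ such sequences. Call a partition $\rho$ of $X_a$ a \emph{local solution} if
\begin{enumerate}
\item[(a)] its coalitions belong to $\mathcal A$ and satisfy \eqref{eq:threshold} among themselves,
\item[(b)] the least member of each of its coalitions is smaller than every player in $X_{a+1}\cup\dots\cup X_m$, and
\item[(c)] its coalitions other than the last cover fewer than $q$ players.
\end{enumerate}
An empty $X_a$ has the empty partition as its one local solution. By (c), each $X_a$ has at most $2^nq^q$ local solutions, and they can be listed in that time up to a polynomial factor.

Let $\alpha(\rho)$ be the coordinatewise minimum of $\alpha(S)$ over $S\in\rho$, and $\beta(\rho)$ the coordinatewise maximum of $\beta(S)$. The empty minimum is $+\infty$ and the empty maximum is $-\infty$. For $a<b$, local solutions $\rho$ for $X_a$ and $\rho'$ for $X_b$ are \emph{compatible} if
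\[
\bigl(\alpha(\rho),-\beta(\rho)\bigr)\ \ge\ \bigl(\beta(\rho'),-\alpha(\rho')\bigr).
\]
The solutions with grouping $(X_1,\dots,X_m)$ are exactly the unions of pairwise compatible local solutions, one for each $X_a$.

For each pair $a<b$, apply Lemma~\ref{lem:boxes} in dimension $2d$ with $\ell=O(n\log n)$. The compatible pairs are partitioned into non-empty boxes, and each local solution occurs in at most
\[
L=\binom{\ell+2d}{2d}=2^{O(n\log\log n)}
\]
of them. Let a row of $R_a$ consist of a local solution $\rho$ for $X_a$ together with, for each $b\ne a$, the number of a box for the pair $\set{a,b}$ in which $\rho$ occurs. This number is the key for $b$. A compatible pair lies in exactly one box and an incompatible pair in none. Matches therefore correspond bijectively to solutions with the given grouping.

The number of rows of a table, and the number of boxes for a pair, are at most $2^nq^qL^{m-1}$. We may thus apply Lemma~\ref{lem:match} with
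\[
w=\frac nm\log n+O(mn\log\log n).
\]
By the choice of $m$, we have $mw=(1+o(1))\,n\log n$. Moreover, $w\sqrt{m\log m}=o(mw)$ and $m2^m\log(w+1)=n^{o(1)}$. The graph is therefore built in time $n^{n/3+o(n)}$. If it has no path from source to sink, discard the sequence. Otherwise delete all vertices that lie on no such path.

It remains to write the graph as a circuit. For a row $r\in R_a$, let $\tau_r$ be the conjunction of literals, over all pairs within $X_a$, that describes its local solution. Put $D_{\mathrm{sink}}=\top$. For every other vertex $x$, let $D_x$ be the disjunction of $\tau_r\wedge D_y$ over the edges leaving $x$, where $r$ is the label of the edge and $y$ its head. The conjunctions are decomposable because no path uses a table twice. If two disjuncts had a common model, we would obtain two different paths from source to sink with the same local solutions, contrary to the bijections above. So the circuit is deterministic.

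Conjoin $D_{\mathrm{source}}$ with the literals $\neg ij$ for $i$ and $j$ in different sets $X_a$, and take the disjunction over all sequences. Since a partition has only one grouping, the result is again a deterministic DNNF.
\end{proof}

These concepts depend only on how each player ranks her coalitions. Replacing utilities by ranks, we see that the bound on circuit size holds for every game.

\begin{corollary}\label{cor:algorithm}
For each concept in Theorem~\ref{thm:upper}, time $n^{n/3+o(n)}$ suffices to decide whether a solution exists, to count the solutions, and to find one with the largest welfare among them. After preprocessing in the same time, all solutions can be listed with delay polynomial in~$n$.
\end{corollary}

\begin{proof}
Solutions correspond bijectively to paths from source to sink in the graphs above, and welfare is a sum of edge weights along the path. Paths in an acyclic graph can be counted and optimised by dynamic programming. Since the graphs have depth $m$ and no dead ends, depth-first search lists their paths with polynomial delay.
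\end{proof}

Some positive exponent is needed even for the decision problem, unless the Exponential Time Hypothesis fails. This hypothesis implies that satisfiability of $3$-CNF formulas with $c$ clauses cannot be decided in time $2^{o(c)}$ \citep{IPZ01}.

\begin{proposition}\label{prop:eth}
Under the Exponential Time Hypothesis, the existence of a Nash stable partition in a game given by its table of utilities cannot be decided in time $n^{o(n)}$.
\end{proposition}

\begin{proof}
Given a $3$-CNF formula with $c$ clauses, choose $t$ with $t^2\log t=\Theta(c)$ and split the clauses into $t$ blocks, each involving at most $t\log t$ variables. Code the assignments to the variables of each block injectively by vectors in $\mathbb Z_{2t}^{\,t}$.

There is a completely indifferent player for every triple in $[t]\times\set{0,1}\times\mathbb Z_{2t}$. For each block $a$ there are further players $p_a$, $q_a$, and $c_{ab}$ for $b\ne a$. A coalition is \emph{$a$-valid} if it consists of $p_a$, all $c_{ab}$, and the triples $(j,0,v_j)$ and $(j,1,v_j+x_j)$ for $j\in[t]$, where $v$ is any vector and $x$ codes an assignment satisfying block~$a$.

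Player $p_a$ has utility $2$ in $a$-valid coalitions, $1$ alone, and $0$ otherwise. Player $q_a$ has utility $1$ in $\set{p_a,q_a}$ and $0$ otherwise. If $S$ is $a$-valid or $S\setminus\set{c_{ab}}$ is $b$-valid, the utility of $c_{ab}$ for $S$ is the binary number formed by the values that the coded assignment gives to the variables shared by blocks $a$ and $b$, in a fixed order. It is $0$ if no variables are shared. In all other coalitions her utility is $-1$.

In a Nash stable partition, $p_a$ cannot have utility $0$, and she cannot be alone, as $q_a$ would join her. So her coalition is $a$-valid. Since neither $c_{ab}$ nor $c_{ba}$ wishes to move, the assignments for $a$ and $b$ agree on their shared variables. Hence the formula is satisfiable.

Conversely, given a satisfying assignment, choose disjoint valid coalitions coding it, block by block. This is possible because each earlier block excludes at most two of the $2t$ values of $v_j$. Leave all other players alone. The resulting partition is Nash stable.

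Finally, $n=O(t^2)$. So the table is written in time $2^{o(c)}$, and $n^{o(n)}=2^{o(c)}$.
\end{proof}

\paragraph{Obstacles to decomposition}
For the unconditional lower bounds we identify a valuation with its set of true atoms. Let $\C$ be a family of sets of atoms, all of the same size $r\ge2$. A member of $\C$ is \emph{isolated} if it shares fewer than $r/2$ atoms with every other member. A \emph{$K$-rectangle} in $\C$ is a pair of families $\mathcal P,\mathcal Q$, each with at least $K$ members, such that no atom occurs in both families and $X\cup Y\in\C$ for all $X\in\mathcal P$ and $Y\in\mathcal Q$.

The next lemma adapts the rectangle method for DNNFs \citep{BCMS16}. Part~(ii) is a version of an argument of \citet{GS12} for monotone arithmetic circuits.

\begin{lemma}\label{lem:dnnf}
Let $D$ be a DNNF whose set of models is $\C$.
\begin{enumerate}
\item[(i)] The size of $D$ is at least the number of isolated members of $\C$.
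\item[(ii)] If $K\ge2$ and $\C$ has no $K$-rectangle, the size of $D$ is at least $|\C|/K^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Associate a family $F(g)$ with every gate. A positive literal $x$ gets $\set{\set x}$, a negative literal or $\top$ gets $\set\emptyset$, and $\bot$ gets $\emptyset$. A disjunction gets the union of the families of its inputs. A conjunction of $g_1$ and $g_2$ gets all sets $X_1\cup X_2$ with $X_1\in F(g_1)$ and $X_2\in F(g_2)$. By induction and decomposability, every member of $F(g)$ is a model of $g$, and every model of $g$ includes a member of $F(g)$. As all members of $\C$ have the same size, the family at the output is $\C$.

A \emph{context} of $g$ is a set $Y$ of atoms, none occurring below $g$, such that $X\cup Y\in\C$ for all $X\in F(g)$. For $M\in\C$, call $(g,X)$ a \emph{stage} of $M$ if $X\in F(g)$, $X\subseteq M$, and $M\setminus X$ is a context of $g$. The output gate together with $M$ is a stage. From a stage $(g,X)$ at a disjunction we obtain a stage $(g',X)$ at one of its inputs. At a conjunction, $X$ is the disjoint union of sets $X_1\in F(g_1)$ and $X_2\in F(g_2)$, and by decomposability both $(g_1,X_1)$ and $(g_2,X_2)$ are stages.

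For (i), let $M$ be isolated. Descend through stages with $|X|>r/2$ for as long as possible. We stop at a conjunction $g$ with $|X_1|,|X_2|\le r/2$. For every $X_1'\in F(g_1)$, the set $(M\setminus X_1)\cup X_1'$ belongs to $\C$ and shares at least $r/2$ atoms with $M$, so it equals $M$. Thus $F(g_1)=\set{X_1}$, and likewise $F(g_2)=\set{X_2}$. Hence $F(g)=\set X$. Any member of $\C$ with a stage at $g$ then includes $X$, and must be $M$. So different isolated members lead to different gates.

For (ii), we may assume $|\C|\ge K$. For each $M\in\C$, descend through stages with $|F(g)|\ge K$ for as long as possible, ending at $(g,X)$. The gate $g$ is not a leaf. It has fewer than $K$ contexts, since otherwise these would form a $K$-rectangle with $F(g)$. If $g$ is a disjunction, $X$ comes from an input whose family has fewer than $K$ members. If $g$ is a conjunction, both input families have fewer than $K$ members. In either case, $g$ leaves at most $K^2$ possibilities for $X$. So at most $K^3$ members of $\C$ end at any one gate.
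\end{proof}

\paragraph{Optimality of the cube root}
Both lower bounds use the following notation. Let $Z$ be a set of $st$ \emph{tokens}. A \emph{bundle} is a set of $s$ tokens, and an \emph{allocation} is a sequence $x=(x_1,\dots,x_t)$ of disjoint bundles. We identify $x$ with the set $\set{(a,z):z\in x_a}$, which has $st$ elements. The number of allocations is
\[
\frac{(st)!}{(s!)^t}\ \ge\ (t/\mathrm e)^{st}.
\]

We first construct a family of allocations that has many isolated members and is defined by few comparisons between bundles. The comparisons are placed on the edges of an expander, an idea taken from the codes of \citet{Tan81} and \citet{SS96}.

Fix an integer $h\ge3$, and put
\[
\Delta=4h^2,\qquad s=3h^3-2h^2-3.
\]
For all sufficiently large even $t$, there is a simple $\Delta$-regular graph $H$ on $[t]$ whose second largest adjacency eigenvalue is at most $2\sqrt\Delta=4h$ \citep{Fri08,Bor20}. Splitting the indicator vector of $A\subseteq[t]$ into its constant part and the orthogonal remainder shows that $A$ contains at most $\frac12(\Delta|A|^2/t+4h|A|)$ edges. For $|A|\le t/2$, this is at most $(h^2+2h)|A|$. The number of edges meeting $A$ is $\Delta|A|$ minus the number inside $A$. Passing to a subset of size $t/2$ if $A$ is larger, we find that
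\begin{equation}\label{eq:expansion}
\text{every $A\subseteq[t]$ meets at least $(3h^2-2h)\min\set{|A|,t/2}$ edges.}
\end{equation}

Let $W=t^h$. Given weights $\omega_e\colon Z\to[W]$ for each edge $e$ of $H$, extended additively to sets, the \emph{signature} $\sigma(x)$ of an allocation has the entries
\[
\sigma_e(x)=\omega_e(x_a)-\omega_e(x_b),\qquad e=\set{a,b},\ a<b.
\]
Note that $|\sigma_e(x)|<sW$.

\begin{lemma}\label{lem:code}
For fixed $h$ and all sufficiently large even $t$, there are weights and a signature $\sigma^*$ such that the family $\C=\set{x:\sigma(x)=\sigma^*}$ has at least $t^{(s-2h^3)t}\,2^{-O(t)}$ isolated members.
\end{lemma}

\begin{proof}
Choose all weights independently and uniformly, and fix an allocation $x$. Call an allocation $y\ne x$ \emph{close} to $x$ if at most $st/2$ tokens are allocated differently. For such a $y$, let $A=\set{a:x_a\ne y_a}$, $j=|A|$, and $j'=\min\set{j,t/2}$. Then $j'\ge j/2$, and at most $sj'$ tokens are moved.

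We specify $y$ by choosing $A$, the moved tokens among the $sj$ tokens of its bundles, and their destinations. For a given $j$, the number of close allocations is therefore at most
\[
t^j\,2^{sj}\,t^{sj'}\le\bigl(4^st^{s+2}\bigr)^{j'}.
\]
If $e=\set{a,b}$ meets $A$, then $\sigma_e(x)-\sigma_e(y)$ is a non-zero linear form in the weights $\omega_e(z)$, because two disjoint sets are determined by the difference of their indicator vectors. It vanishes with probability at most $1/W$, independently for different edges. By \eqref{eq:expansion},
\[
\Pr[\sigma(y)=\sigma(x)]\le W^{-(3h^2-2h)j'}=t^{-(s+3)j'}.
\]
For large $t$, the probability that some allocation close to $x$ has the same signature is thus at most $\sum_{j\ge1}(4^s/t)^{j/2}\le\frac12$.

Hence, for some choice of weights, at least half of all allocations are isolated among those with the same signature. There are at most $(2sW)^{\Delta t/2}=t^{2h^3t}\,2^{O(t)}$ signatures, and the claim follows by averaging.
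\end{proof}

An equality between two bundles can be enforced by two players, each of whom must not wish to join the other.

\begin{theorem}\label{thm:nashlower}
For every $\varepsilon>0$ and all sufficiently large $n$, there is an additively separable game with $n$ players in which every DNNF characterising Nash stability, individual stability, or envy-freeness has size at least $n^{(1/3-\varepsilon)n}$. Its values are non-negative integers, bounded by a polynomial in $n$ whose degree depends on~$\varepsilon$.
\end{theorem}

\begin{proof}
Fix $h$, and let $t$ be the largest even number with $t(s+\Delta+2)\le n-2$. Take the weights, $\sigma^*$, and $\C$ from Lemma~\ref{lem:code}. The players are the tokens, \emph{anchors} $p_0,p_1,\dots,p_t$, a \emph{counter} $c_a$ for each $a\in[t]$, two \emph{checkers} $c_{ab}$ and $c_{ba}$ for each edge $\set{a,b}$ of $H$, and as many \emph{fillers} as are needed to reach $n$. There is at least one filler. All values are $0$, with these exceptions.
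\begin{itemize}
\item Each counter values every token at $1$, and $p_0$ at $s$.
\item For an edge $e=\set{a,b}$ with $a<b$, both of its checkers value each token $z$ at $\omega_e(z)$, the anchor $p_a$ at $2sW$, and the anchor $p_b$ at $2sW+\sigma_e^*$.
\end{itemize}
Let $F_0$ consist of $p_0$ and the fillers. For $a\in[t]$, let $F_a$ consist of $p_a$, $c_a$, and the checkers $c_{ab}$. Call a partition \emph{framed} if its restriction to the players other than tokens is $\set{F_0,\dots,F_t}$. For an allocation $x$, let $\pi_x$ consist of $F_0$ and the coalitions $F_a\cup x_a$. We claim that, for each of the three concepts, the framed solutions are exactly the partitions $\pi_x$ with $x\in\C$.

Only counters and checkers can have a complaint. Everybody values them at $0$, so their moves harm nobody. As values are non-negative, they do not gain by being alone. Every $F_a$, including $F_0$, contains a player whom everybody values at $0$. Exchanging places with that player is as good as joining her coalition, and no exchange with another of its members is better. With respect to coalitions containing an anchor, the three concepts therefore impose the same conditions.

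Consider a framed solution. Each counter can obtain at least $s$ in the coalition of $p_0$, so she must be with at least $s$ tokens. As there are only $st$ tokens, the partition is $\pi_x$ for some allocation $x$.

In any $\pi_x$, a counter values every coalition at $s$, and so has no complaint. A checker for $e=\set{a,b}$ with $a<b$ values the coalitions of $p_a$ and $p_b$ at
\[
2sW+\omega_e(x_a)\qquad\text{and}\qquad 2sW+\sigma^*_e+\omega_e(x_b).
\]
Both numbers exceed $sW$, whereas every other coalition is worth at most $sW$ to her. One checker for $e$ is in each of the two coalitions. So both are content if and only if the two numbers are equal, that is, $\sigma_e(x)=\sigma_e^*$. This proves the claim.

Given a characterising DNNF, substitute for the atoms not involving tokens their values in framed partitions. Then forget all remaining atoms except the atoms $p_az$ with $a\in[t]$ and $z\in Z$. Identifying $p_az$ with $(a,z)$, we obtain a DNNF of the same size whose set of models is $\C$. By Lemmas~\ref{lem:dnnf}(i) and~\ref{lem:code}, its size is at least
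\[
t^{(s-2h^3)t}\,2^{-O(t)}=n^{(\gamma_h-o(1))n},\qquad
\gamma_h=\frac{s-2h^3}{s+\Delta+2}=\frac{h^3-2h^2-3}{3h^3+2h^2-1}.
\]
Since $\gamma_h$ tends to $1/3$, it suffices to choose $h$ with $\gamma_h>1/3-\varepsilon$. All values are at most $3sn^h$.
\end{proof}

\paragraph{Core, strict core, and Pareto optimality}
In the preceding game, every comparison used up two players. Group deviations are much cheaper in this respect: a logarithmic number of extra players can forbid an arbitrary set of pairs of bundles.

Let $s$ now be any fixed positive integer. A \emph{pattern} is a set $(\set a\times B)\cup(\set b\times B')$, where $a,b\in[t]$ are distinct and $B,B'$ are disjoint bundles. Every allocation includes exactly $\binom t2$ patterns.

\begin{lemma}\label{lem:patterns}
For fixed $s$ and all sufficiently large $t$, some patterns can be forbidden in such a way that the family $\C$ of allocations including no forbidden pattern has at least $t^{st}\,2^{-O(t)}$ members and no $t^{2t}$-rectangle.
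\end{lemma}

\begin{proof}
Forbid each pattern independently with probability $1/t$. An allocation belongs to $\C$ with probability $(1-1/t)^{t(t-1)/2}\ge2^{-t}$.

Call the outcome \emph{bad} if there are sets $U_1,\dots,U_{t^2}$ and $U'_1,\dots,U'_{t^2}$ such that the $t^4$ unions $U_i\cup U'_j$ are distinct patterns, none of them forbidden. Each of these sets has at most $2s$ elements of $[t]\times Z$. For large $t$, the probability of a bad outcome is therefore at most
\[
(st^2+1)^{4st^2}(1-1/t)^{t^4}\le2^{O(t^2\log t)}\,\mathrm e^{-t^3}\le2^{-t-1}.
\]
Consequently, in some outcome that is not bad, $\C$ contains a fraction of at least $2^{-t-1}$ of all allocations.

Suppose that this $\C$ has a $t^{2t}$-rectangle $\mathcal P,\mathcal Q$. A member of $\mathcal P$ is determined by its intersections with the $t$ sets $\set a\times Z$. So for some $a$ there are at least $t^2$ different intersections. The same holds for $\mathcal Q$ and some $b$. Choose a two-element set $I\subseteq[t]$ containing $a$ and $b$, which may coincide. From each family take $t^2$ different intersections with $I\times Z$. Their $t^4$ unions are distinct, as the two families have no atom in common. Each union is a pattern included in a member of $\C$, and so is not forbidden. The outcome is then bad, a contradiction.
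\end{proof}

\begin{theorem}\label{thm:corelower}
For every $\varepsilon>0$ and all sufficiently large $n$, there is a hedonic game with $n$ players in which every DNNF characterising the core, the strict core, or Pareto optimality has size at least $n^{(1-\varepsilon)n}$. Its number of levels is bounded by a polynomial in $n$ whose degree depends on~$\varepsilon$.
\end{theorem}

\begin{proof}
Fix $s$, and let $t$ be the largest integer with $(s+2)t+\log(t^2(st)^{2s})\le n$. Take the forbidden patterns and $\C$ from Lemma~\ref{lem:patterns}. The players are the tokens, two \emph{anchors} $p_a$ and $q_a$ for each $a\in[t]$, and a set $Y$ of \emph{dummies} bringing the total to $n$. As there are at most $t^2(st)^{2s}$ patterns, we can give each pattern $P$ its own subset $Y_P\subseteq Y$. Number the bundles by a bijection $\nu$ onto $[J]$, where $J=\binom{st}s$. The utilities are as follows.
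\begin{itemize}
\item For a bundle $B$, the coalition $\set{p_a,q_a}\cup B$ is \emph{regular}. It gives $2\nu(B)$ to $p_a$ and $-2\nu(B)$ to $q_a$.
\item For a forbidden pattern $P$ on the indices $a$ and $b$, the coalition $T_P=\set{p_a,q_a,p_b,q_b}\cup Y_P$ is \emph{special}. It gives each of its anchors one more than she gets in the regular coalition with the bundle that $P$ assigns to her index.
\item An anchor gets $-2J-1$ alone, and $-2J-2$ in all remaining coalitions.
\item A dummy gets $1$ in special coalitions and $0$ otherwise. Tokens always get~$0$.
\end{itemize}
Call a partition \emph{framed} if its restriction to anchors and dummies consists of the pairs $\set{p_a,q_a}$ and singletons. For an allocation $x$, let $\pi_x$ be the framed partition containing the coalitions $\set{p_a,q_a}\cup x_a$. We again claim that, for each of the three concepts, the framed solutions are exactly the $\pi_x$ with $x\in\C$.

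If a framed partition is not of the form $\pi_x$, some $p_a$ is in a coalition that is not regular. She and $q_a$ both get $-2J-2$. Leaving to be alone helps $p_a$ and harms nobody. So the partition is neither in the core nor Pareto optimal.

If $x$ includes a forbidden pattern $P$, then $T_P$ blocks $\pi_x$. Forming $T_P$ leaves only tokens behind, so $\pi_x$ is not Pareto optimal either.

Now let $x\in\C$, and suppose that $T$ weakly blocks $\pi_x$. Tokens never gain, and dummies gain only in special coalitions, so $T$ contains an anchor. She gets at least $-2J$ in $\pi_x$, so $T$ is regular or special. If $T=\set{p_a,q_a}\cup B$, the conditions for $p_a$ and $q_a$ force $\nu(B)=\nu(x_a)$, and nobody gains. If $T=T_P$, and $P$ assigns $B$ to $a$, then
\[
2\nu(B)+1\ge2\nu(x_a)\qquad\text{and}\qquad-2\nu(B)+1\ge-2\nu(x_a),
\]
whence $B=x_a$. The same holds for the other index of $P$, so $x$ includes a forbidden pattern, a contradiction. Thus $\pi_x$ is in the strict core, and the claim follows.

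Conditioning and forgetting as in Theorem~\ref{thm:nashlower}, we turn any characterising DNNF into one whose set of models is $\C$. By Lemma~\ref{lem:dnnf}(ii), its size is at least
\[
t^{(s-6)t}\,2^{-O(t)}=n^{\left(\frac{s-6}{s+2}-o(1)\right)n}.
\]
It remains to choose $s$ large enough. Each player has $O(J)=O(n^s)$ levels.
\end{proof}

\section{Related Work and Conclusions}

The language of pair atoms, the notion of a characterisation, and the use of substitution and forgetting in hedonic games come from \citet{AHLW16}. Their formulas need not be decomposable. Envy-freeness, for instance, has a polynomial characterisation in their sense, and the work of finding its models is left to a solver. Theorems~\ref{thm:nashlower} and~\ref{thm:corelower} bound that work from below for general preferences, whenever the solver's trace is a DNNF for the set of all solutions. This includes exhaustive DPLL search with caching and decomposition into components \citep{HD07}, on any encoding that retains the atoms $ij$.

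\citeauthor{AHLW16} also suggested giving each player a prioritised set of goals. With $g$ goals a player has at most $2^g$ levels, and any $k$ levels can be expressed by $\lceil\log k\rceil$ lexicographically ordered goals of unrestricted length. By Proposition~\ref{prop:levels}, all the concepts considered here have characterisations of size $n^{o(n)}$ as long as $g=o(\log n)$. By Theorems~\ref{thm:nashlower} and~\ref{thm:corelower}, a sufficiently large constant multiple of $\log n$ goals brings the exponents arbitrarily close to $1/3$ and~$1$.

Most work on computing stable partitions classifies problems within the polynomial hierarchy \citep{Bal04,SD10,Pet16,Pet17} or exploits structural parameters such as treewidth \citep{HL22}. For explicitly listed preferences, \citet{Woe13} records the cost of searching all partitions and asks for the complexity of deciding whether the core is non-empty. Theorem~\ref{thm:corelower} concerns representations of the whole core and makes no claim about that decision problem.

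Our techniques have several sources beyond those credited with the lemmas. Dominance between vectors of small dimension has been used to speed up exhaustive search by \citet{Cha08} and \citet{ILPS14}. Decompositions that depend on the degrees in the data are central to algorithms for conjunctive queries \citep{Mar13,ANS17}. \citet{BV25} prove DNNF lower bounds for join queries in terms of treewidth and submodular width. They use random instances without large bicliques, as we do in Lemma~\ref{lem:patterns}. Their bounds leave the constant in the exponent open, and their queries are fixed while the data grow. In a hedonic game, the data and the constraints must both be carried by the same $n$ players.

Three questions seem worth pursuing. First, existence may be easier than characterisation. Under the Exponential Time Hypothesis, the best exponent for deciding Nash stability is at most $1/3$ and cannot be made to vanish, and algebraic methods might improve on $1/3$. It would also be useful to reduce the space, which in our algorithm is as large as the time. Second, the games of Theorem~\ref{thm:corelower} are not additively separable, and we do not know the exponent of the core within that class. Third, one may ask how the exponents grow with $\delta$ in games with $n^\delta$ levels, which would complete the passage from Boolean to arbitrary preferences.

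\end{document}
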